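# Finite-Sample Confidence Bounds for the Generalization Error and the Cross-Validation Variance of Stable Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validation (CV) shows how the error of a learning algorithm varies over subsamples of one data set. Inference requires knowing how it varies over data sets. We prove a finite-sample inequality, with the best possible exponents, that bounds the second kind of variation by the first when single observations have bounded effect. For independent, identically distributed data and a uniformly stable algorithm with known constants, it gives confidence bounds for the generalization error and for the variance of its CV estimator. The bounds are computed from exponential averages over all subsamples of a given size, and they need neither smoothness nor a central limit theorem. They adapt to the unknown sub-Gaussian constant of the estimator. When a fixed fraction of the data is held out, the stability constant $\beta$ contributes a term of order $\beta$, in place of the classical $\beta\sqrt n$.

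We also bound the remainder of a moment approximation from the data. The resulting intervals are valid even when the approximation is wrong. When it is right to first order, the loss is bounded, $\beta=O(1/n)$ and a fixed fraction is held out, the interval for the generalization error attains the normal-theory length, at an arbitrarily small cost in level. For arbitrary algorithms we obtain bounds up to the effect of deleting a few observations. Finally, we show that in the worst case the stability term for $k$ folds has order $\beta\min(k,\sqrt n)$ and cannot be reduced, even when the algorithm is known.

**Keywords:** cross-validation, generalization error, variance estimation, algorithmic stability, reverse hypercontractivity

## 1. Introduction

Learning algorithms are usually assessed by their cross-validated errors. To judge such an assessment one needs to know how much it would change if the data were collected again. Splitting the data repeatedly does not answer this directly. The training sets overlap, so an unrepresentative data set moves all the errors together.

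Markatou, Tian, Biswas and Hripcsak (2005) approached the problem by expanding the loss in a Taylor series and approximating the moments of the CV estimator. They obtained variance formulas in terms of the overlaps of the training and test sets. The accuracy of any such formula depends on a remainder, which is controlled by assumptions on the loss and the algorithm. Later asymptotic work has widened the range of algorithms considerably, but it does not tell the user whether the remainder is small for the data at hand.

Concentration inequalities offer guarantees at every sample size. If one training observation changes the loss by at most $\beta$, they give an interval for the generalization error with length of order $n^{-1/2}+\beta\sqrt n$. This length ignores the variation actually observed, and it does not shrink at all when $\beta$ is of order $n^{-1/2}$.

In this paper we show that the observed variation is enough for finite-sample inference, provided it is measured by exponential moments. The simplest form of the result is as follows. Keep each of $n$ independent observations with probability $p=1-q$, and let $F$ be a statistic of the retained set $S$. Suppose that adding one observation never increases $F$ by more than $c$. Then, for each $\lambda>0$, with probability at least $1-\alpha$,

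$$
EF\le \frac1\lambda\log E_S\,e^{\lambda F}+\frac{\log(1/\alpha)}{q}\Big(\frac p\lambda+c\Big). \tag{1.1}
$$

The left side is an expectation over new data sets. On the right, $E_S$ averages over subsamples of the observed data only. The constant $c$ is not multiplied by $\sqrt n$.

For uniformly stable algorithms and identically distributed data, we derive from this an interval for the generalization error and an upper confidence bound for the CV variance (Theorem 3.2). We also obtain a computable bound on the error of a first-order moment approximation, covering both $k$-fold CV and random splits (Theorem 3.3). Without stability, the bounds hold for a target that allows a few deletions (Theorem 3.4). Theorem 4.1 shows that the stability term has the right order in the worst case.

Section 2 gives the framework and reviews earlier work. Section 3 develops the inequality and the confidence bounds. Section 4 contains the lower bound, and Section 5 a discussion. One elementary lemma is proved in the appendix.

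## 2. Framework and Related Work

### 2.1 The Framework and the Subsample Scores

Let $Z_1,\dots,Z_n$ be the data, and let $L(S,z)$ be the loss at $z$ of the rule trained on the observations indexed by $S$. We take the algorithm to be deterministic and insensitive to the order of the training data. For a randomized algorithm, $L$ may be read as the loss averaged over the randomization. All functions are measurable.

The *generalization error* at training size $n_1$ is

$$
\theta=E\,L(S,Z),\qquad |S|=n_1,
$$

where the expectation covers the training data and a new observation $Z$. Put $n_2=n-n_1$. A *design* is a list of training sets $S_1,\dots,S_J$ of size $n_1$, chosen independently of the data. Its CV estimator is

$$
\hat\mu_J=\frac1J\sum_{j=1}^J\frac1{n_2}\sum_{i\in S_j^c}L(S_j,Z_i). \tag{2.1}
$$

This includes $k$-fold CV and independent random splits. We write $Y^*_{jj'}=|S_j^c\cap S_{j'}^c|$ for the overlap of two test sets.

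Sections 3.2, 3.3 and 4 use the following assumptions.

**Assumption 1.** The observations are independent with a common distribution $P$.

**Assumption 2.** Replacing one training observation changes $L(S,z)$ by at most $\beta$, and replacing $z$ changes it by at most $b$. The constants $\beta$ and $b$ are known.

The first part of Assumption 2 is uniform stability. It holds, with explicit $\beta$, for regularized kernel methods with a bounded kernel and a convex Lipschitz loss (Bousquet and Elisseeff, 2002).

A *score* is a function $F$ of $m<n$ observations. It has *differences bounded by $c$* if replacing one argument changes it by at most $c$. Our main example is a $k$-fold or leave-one-out estimator with training size $n_1$, computed from $m$ observations. In that case $EF=\theta$, and Assumption 2 gives $c=\beta+b/m$.

Let $E_*$ denote the average over all ordered samples of $m$ distinct observations from the data, and put

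$$
U=E_*F,\qquad \delta=1-m/n .
$$

For a CV score, $U$ is the complete CV estimator, that is, (2.1) averaged over all training sets of size $n_1$. Throughout, $u=\log(1/\alpha)$.

### 2.2 Related Work

Nadeau and Bengio (2003) proposed estimating the variance of (2.1) by rescaling the sample variance of the split errors. Bengio and Grandvalet (2004) proved that the variance of $k$-fold CV has no universally unbiased estimator. Markatou et al. (2005) obtained nearly unbiased estimators by using knowledge of the algorithm. O'Connell and Speiser (2026) give an exact variance identity for general designs, whose first-order part contains our formula (3.8).

Asymptotic intervals were obtained under stability conditions by Austern and Zhou (2020) and, for the risk of the fitted rules, by Bayle et al. (2020). Fava (2026) and Pintelas (2027) treat settings in which the correlation between folds persists. These results rest on asymptotic normality, which Assumption 2 does not imply.

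The standard finite-sample tool is the inequality of McDiarmid (1989). If $F$ has differences bounded by $c$, then

$$
\log Ee^{\lambda(F-EF)}\le \lambda^2mc^2/8\qquad\text{for all real }\lambda. \tag{2.2}
$$

This gives a one-sided margin $c\sqrt{mu/2}$, whatever the data. The sharper stability bounds of Feldman and Vondrák (2019) concern the risk of the fitted rule, rather than its mean $\theta$. Kuzborskij and Szepesvári (2019) obtain variance-sensitive bounds, but their variance term involves expectations under $P$.

The closest work is that of Maurer and Pontil (2018). They extend the empirical Bernstein inequality to statistics with first differences of order $1/n$ and mixed second differences of order $1/n^2$. We need no condition on second differences, and we allow first differences of any size. In exchange, we hold out part of the data. Section 4 shows that this cannot be avoided.

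In the negative direction, Luo and Barber (2024) show that black-box tests about $\theta$ have little power unless $n$ is many times $n_1$. They also show that stability on average helps only when it makes the fitted rules essentially nonrandom. Under uniform stability, our bounds are informative for any $\beta\to0$.

Our main inequality is a form of reverse hypercontractivity (Borell, 1982; Mossel, Oleszkiewicz and Sen, 2013), and its induction on $n$ is the standard one in that subject. Liu, van Handel and Verdú (2020) used reverse hypercontractivity in place of concentration in information theory. For subsampling, the unrestricted inequality is false, and we determine exactly what survives under a one-sided bound on increments. Nourdin, Peccati and Yang (2020) use a related monotonicity restriction for forward hypercontractivity on Poisson space.

## 3. Confidence Bounds from Subsample Scores

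We first treat independent selection of observations, where the inequality is exact. We then pass to subsamples of fixed size and to the moment approximation, and we finish with arbitrary algorithms.

### 3.1 The Independent Selection Case

Here $Z_1,\dots,Z_n$ are independent but need not be identically distributed, so fixed design regression is included. Let $S$ contain each index independently with probability $p\in(0,1)$, independently of the data, and put $q=1-p$. The symbol $E_S$ denotes expectation over $S$ with the data held fixed.

A *subsample statistic* assigns to each $A\subset\{1,\dots,n\}$ a real number $f(A)$ that depends only on $A$ and $(Z_i)_{i\in A}$. For a random variable $X$ write

$$
M_r(X)=r^{-1}\log Ee^{rX}\quad(r>0),\qquad M_0(X)=EX .
$$

For $x,s>0$ and $r\ge0$, consider the condition

$$
p\,\frac{e^{rx}-1}{r}\le\frac{1-(q+pe^x)^{-s}}{s}, \tag{3.1}
$$

where the left side means $px$ when $r=0$. The following lemma is proved in Appendix A.

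**Lemma 3.1** If (3.1) holds, then it also holds with $x$ replaced by any real $h\le x$. A sufficient condition for (3.1) is

$$
r(1+x)+s(p+x)\le q. \tag{3.2}
$$

**Theorem 3.1** Let $f$ be a subsample statistic such that, for all values of the data,

$$
f(A\cup\{i\})-f(A)\le x\qquad\text{for all }A\text{ and }i\notin A. \tag{3.3}
$$

If (3.1) holds, then

$$
E\big[(E_Se^{f(S)})^{-s}\big]\le \exp\{-sM_r(f(S))\}. \tag{3.4}
$$

Conversely, if (3.4) holds for all distributions and all $f$ satisfying (3.3), then (3.1) holds.

**Proof:** Condition (3.3) bounds $f$ above. It is preserved when $f$ is replaced by $\max(f,-N)$, so by monotone convergence we may assume that $f$ is bounded.

Let $n=1$. After subtracting a constant, $f(\emptyset)=0$ and $f(\{1\})=h(Z_1)\le x$. Put $v=pE(e^{rh}-1)/r$, or $v=pEh$ if $r=0$. Lemma 3.1 gives

$$
E(q+pe^{h})^{-s}\le1-sv\le e^{-sv}.
$$

For $r>0$ we have $M_r(f(S))=r^{-1}\log(1+rv)\le v$, and for $r=0$ there is equality. This proves (3.4) for $n=1$.

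For general $n$, write $\|G\|=(EG^{-s})^{-1/s}$ for positive $G$. Write $\|G\|_n$ when the expectation is over $Z_n$ alone. By the reverse Minkowski inequality, $\|G+G'\|_n\ge\|G\|_n+\|G'\|_n$.

For $A\subset\{1,\dots,n-1\}$, let $g(A)$ be the result of applying $M_r$ to $f(S)$ over $Z_n$ and the selection of index $n$, holding $S\setminus\{n\}=A$ and the other observations fixed. The functional $M_r$ is monotone and commutes with adding constants. Hence $g$ is a subsample statistic of $Z_1,\dots,Z_{n-1}$ that satisfies (3.3). With $S'=S\setminus\{n\}$, we also have $M_r(g(S'))=M_r(f(S))$. The case $n=1$ gives

$$
\|E_Se^{f(S)}\|_n\ge\sum_A \Pr(S'=A)\,\big\|qe^{f(A)}+pe^{f(A\cup\{n\})}\big\|_n\ge E_{S'}e^{g(S')}.
$$

Apply $\|\cdot\|$ to both sides and use the induction hypothesis. This yields $\|E_Se^{f(S)}\|\ge e^{M_r(f(S))}$, which is (3.4).

For the converse, let $Z_1$ be Bernoulli with mean $\pi$ and let $f(A)=xZ_1\,1\{1\in A\}$. Both sides of (3.4) equal one at $\pi=0$. Comparing their derivatives there gives (3.1). ∎

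By Markov's inequality, (3.4) implies that with probability at least $1-\alpha$,

$$
M_r(f(S))\le\log E_Se^{f(S)}+u/s. \tag{3.5}
$$

The choice $f=\lambda F$, $x=\lambda c$, $r=0$ and $s=q/(p+x)$ gives (1.1). Positive values of $r$ bound the moment generating function of the sampling distribution, and we will use them to bound the variance.

**Remark 1.** To interpret (1.1), suppose that $\log E_Se^{\lambda(F-E_SF)}\le\lambda^2v/2$, and that $\lambda=\sqrt{2pu/(qv)}$ was chosen in advance. The bound becomes

$$
EF\le E_SF+\sqrt{2u\,vp/q}+cu/q .
$$

This has the form of Bernstein's inequality. The factor $p/q$ that multiplies $v$ is the scaling of the delete-$d$ jackknife (Shao and Wu, 1989).

### 3.2 The Stable Case with a Fixed Training Size

The next proposition transfers Theorem 3.1 to subsamples of size $m$.

**Proposition 3.1** Let Assumption 1 hold, and let the score $F$ have differences bounded by $c>0$. Take $\lambda>0$, $x=\lambda c$, $0<q<\delta$ and $p=1-q$. Let $r\ge0$ and $s>0$ satisfy (3.2). Then, with probability at least $1-\alpha$,

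$$
M_r(\lambda F)\le\log E_*e^{\lambda F}+\frac us+\frac{xq}{4(\delta-q)} .
$$

**Proof:** Let $\phi$ be the logarithm of the average of $e^{\lambda F}$ over all orderings of its $m$ arguments. Then $\phi$ is symmetric, has differences bounded by $x$, and satisfies $E_*e^\phi=E_*e^{\lambda F}$. Since $r<1$, Jensen's inequality gives $M_r(\phi)\ge M_r(\lambda F)$.

Associate with each index set $A$ a set $\bar A$ of size $m$. If $|A|\ge m$, it consists of the $m$ smallest elements of $A$. Otherwise it is $A$ completed by the smallest indices outside $A$. Define

$$
f(A)=\begin{cases}\phi(Z_{\bar A}),&|A|\ge m,\\ \operatorname{ess\,inf}_y\phi(Z_A,y),&|A|<m,\end{cases}
$$

where the essential infimum is taken under $P^{m-|A|}$. Adding an index either replaces at most one argument of $\phi$, or fixes one argument over which the infimum was taken. In both cases (3.3) holds. Moreover, almost surely,

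$$
\phi(Z_{\bar A})-x(m-|A|)_+\le f(A)\le\phi(Z_{\bar A}). \tag{3.6}
$$

Let $S$ be as in Section 3.1. The variable $\phi(Z_{\bar S})$ is independent of $S$. The first inequality in (3.6) and Jensen's inequality therefore give

$$
M_r(f(S))\ge M_r(\lambda F)-xE(m-|S|)_+ .
$$

We have $E|S|-m=n(\delta-q)$, and $(y-a)_+\le y^2/(4a)$ for $a>0$. Consequently

$$
E(m-|S|)_+\le\frac{npq}{4n(\delta-q)}\le\frac q{4(\delta-q)} .
$$

For a permutation $\tau$ of the data, let $G_\tau$ be $E_Se^{f(S)}$ computed from the permuted data. Each $G_\tau$ satisfies (3.4). By the second inequality in (3.6), the average of $G_\tau$ over $\tau$ is at most $E_*e^{\lambda F}$. Since $y\mapsto y^{-s}$ is decreasing and convex,

$$
E\big[(E_*e^{\lambda F})^{-s}\big]\le \exp\{-sM_r(f(S))\}.
$$

Markov's inequality completes the proof. ∎

We now let the data choose $\lambda$. The observed spread of the scores is measured by

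$$
W(\lambda)=\frac1\lambda\log\big(E_*e^{\lambda F}\cdot E_*e^{-\lambda F}\big).
$$

Given countably many nonrandom values $\lambda_l>0$ and levels $\alpha_l>0$ with $\sum_l\alpha_l\le\alpha$, define

$$
B=\inf_l\Big\{W(\lambda_l)+\frac{8\log(1/\alpha_l)+4}{\delta}\Big(\frac1{\lambda_l}+c\Big)\Big\}. \tag{3.7}
$$

**Theorem 3.2** Let Assumption 1 hold, and let $F$ be a score with mean $\theta$ and differences bounded by $c>0$.

(i) With probability at least $1-2\alpha$,

$$
|U-\theta|\le B\qquad\text{and}\qquad \mathrm{Var}(U)\le \mathrm{Var}(F)\le B^2/2 .
$$

(ii) Let $\alpha\le1/e$, and take $\lambda_l=2^{-l}/c$ and $\alpha_l=\alpha/\{(l+1)(l+2)\}$ for $l\ge0$. Let $\sigma$ be the smallest nonnegative number such that $\log Ee^{\lambda(F-\theta)}\le\lambda^2\sigma^2/2$ for all real $\lambda$. Then, for an absolute constant $C$,

$$
EB\le C\Big(\sigma\sqrt{u'/\delta}+c\,u'/\delta\Big),\qquad u'=u+\log\log(e+\sigma/c).
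$$

**Proof:** (i) For each $l$, apply Proposition 3.1 to $F$ and to $-F$, at level $\alpha_l$, with

$$
\lambda=\lambda_l,\qquad q=\delta/2,\qquad r=s=\frac{\delta}{4(1+\lambda c)} .
$$

These values satisfy (3.2), and $1/(r\lambda)=4(1/\lambda+c)/\delta$. Write $u_l=\log(1/\alpha_l)$. With probability at least $1-2\alpha$, for all $l$ and both signs,

$$
\frac1\lambda M_r(\pm\lambda F)\le\frac1\lambda\log E_*e^{\pm\lambda F}+\frac{u_l}{r\lambda}+\frac c4 .
$$

The left side is at least $\pm\theta$. The two numbers $\lambda^{-1}\log E_*e^{\pm\lambda(F-U)}$ are nonnegative and add up to $W(\lambda)$. Hence $|U-\theta|\le B$.

For the variance, let $F'$ be an independent copy of $F$. The function $y\mapsto\cosh\sqrt y$ is convex, and $\log\cosh y\ge y-\log2$. Therefore

$$
M_r(\lambda F)+M_r(-\lambda F)=\frac1r\log E\cosh\{r\lambda(F-F')\}\ge\lambda\sqrt{2\mathrm{Var}(F)}-\frac{\log2}r .
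$$

Adding the bounds for the two signs gives

$$
\sqrt{2\mathrm{Var}(F)}\le W(\lambda)+\frac{2u_l+\log2}{r\lambda}+\frac c2 .
$$

The right side is at most the $l$th expression in (3.7). Finally, $U$ is an average of variables distributed as $F$, so $\mathrm{Var}(U)\le\mathrm{Var}(F)$.

(ii) Jensen's inequality gives $EW(\lambda)\le\lambda\sigma^2$. Put $\lambda^*=\sqrt{u'/\delta}/\sigma$, which is infinite if $\sigma=0$, and take the first $l$ with $\lambda_l\le\lambda^*$. Then

$$
\lambda_l\sigma^2\le\sigma\sqrt{u'/\delta},\qquad 1/\lambda_l\le c+2/\lambda^* .
$$

If $l\ge1$, then $2^l\le2\sigma/c$. In all cases, therefore, $u_l$ is at most an absolute multiple of $u'$. Substitution in (3.7) gives the result. ∎

The procedure does not use $\sigma$. By (2.2), $\sigma$ never exceeds $c\sqrt m/2$, but it can be far smaller.

**Example.** Consider prediction by the sample mean in high dimension. Let $Z\in[-1,1]^n$ and $L(S,z)=n^{-1/2}\|\bar Z_S-z\|^2$, with $\delta$ and $n_1/n$ fixed. Assumption 2 holds with $\beta=8\sqrt n/n_1$ and $b=4\sqrt n$. Thus $c$ has order $n^{-1/2}$, and the interval from (2.2) does not shrink as $n$ grows.

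If the coordinates of $Z$ are independent, (2.2) applied to each coordinate gives $\sigma=O(n^{-1/2})$. Then $EB=O(n^{-1/2})$. The same interval remains valid under arbitrary dependence among the coordinates, and the user need not know which case holds.

**Remark 2.** For a fixed $\lambda$, the average $E_*$ can be replaced by random subsamples. Reveal the $m$ sampled indices one at a time. A transposition shows that each martingale increment of $F$ has range at most $2c$. Hence $X=e^{\lambda F}/E_*e^{\lambda F}$ satisfies

$$
E_*X^2\le E_*e^{2\lambda(F-U)}\le e^{2m\lambda^2c^2}.
$$

Since $X\ge0$ and $E_*X=1$, the average of $J$ draws of $X$ falls below $1/2$ with probability at most $\exp\{-J/(8E_*X^2)\}$. So $J\ge8ue^{2m\lambda^2c^2}$ draws suffice, at a cost of $(\log2)/\lambda$ in each one-sided bound and $\alpha$ in its level. This number is bounded in $n$ when $c=O(1/n)$ and $\lambda=O(\sqrt n)$.

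### 3.3 Moment Approximation with a Bound on the Remainder

We return to the estimator (2.1), which uses all $n$ observations. Suppose that $n_2$ is even and $n_2\le n_1$.

A first-order approximation replaces the loss, up to a constant, by

$$
\ell(z)+\frac1{n_1}\sum_{i\in S}\psi(Z_i).
$$

For a smooth loss $L(\bar Z_S,z)$ of the sample mean, Taylor expansion at $\mu=EZ$ suggests $\ell(z)=L(\mu,z)$ and $\psi(z)=z\,EL'(\mu,Z)$. We allow any bounded functions $\ell$ and $\psi$ chosen independently of the data, for instance from a pilot sample on which we condition. Let $\omega$ be the sum of the lengths of their ranges.

Let $\hat\sigma_1^2$ and $\hat\sigma_2^2$ be the sample variances of $(\ell+\psi)(Z_i)$ and $(\ell/n_2-\psi/n_1)(Z_i)$. The moment approximation estimator of $\mathrm{Var}(\hat\mu_J)$ is

$$
\hat V=\frac{\hat\sigma_1^2}{n}+\Gamma\hat\sigma_2^2,\qquad \Gamma=\frac1{J^2}\sum_{j,j'}EY^*_{jj'}-\frac{n_2^2}{n}. \tag{3.8}
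$$

For $k$-fold CV, $\Gamma=0$. For random splits the overlaps are hypergeometric, and $\Gamma=n_1n_2/(nJ)$.

To measure the error of the approximation, put $m=n_1+n_2/2$. Divide $m$ observations into a training set $S$ of size $n_1$ and a test set $T$ of size $n_2/2$, and define the score

$$
R=\frac{2}{n_2}\sum_{i\in T}\{L(S,Z_i)-\ell(Z_i)\}-\frac1{n_1}\sum_{i\in S}\psi(Z_i).
$$

Its differences are bounded by $c=\beta+2(b+\omega)/n_2$, and $\delta=n_2/(2n)$. Fix $\eta\in(0,1)$. Let $B_R$ be the statistic (3.7) for $R$, with $\lambda_l=2^l\sqrt n$ and $\alpha_l=2^{-l}\eta$ for $l\ge1$. Put

$$
e_n=2\omega\sqrt{\log(1/\eta)}\,/\,n_2 .
$$

As before, $U$ is the complete CV estimator. We write $z_{\alpha/2}$ for the upper $\alpha/2$ quantile of the standard normal distribution.

**Theorem 3.3** Let Assumptions 1 and 2 hold. Parts (i) and (ii) hold at every sample size and for every choice of $\ell$ and $\psi$.

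(i) With probability at least $1-6\eta$, simultaneously for all designs with training size $n_1$,

$$
\Big|\sqrt{\mathrm{Var}(\hat\mu_J)}-\sqrt{\hat V}\Big|\le B_R+e_n .
$$

(ii) With probability at least $1-\alpha-7\eta$,

$$
|U-\theta|\le z_{\alpha/2}\Big(\frac{\hat\sigma_1}{\sqrt n}+e_n\Big)+\frac{2\omega}{n\eta^{3/2}}+B_R .
$$

(iii) Let $n\to\infty$ with $\alpha$ and $\eta$ fixed. Suppose that $\beta=O(1/n)$, that $b+\omega=O(1)$, and that $n_2/n$ and $\sigma_1^2=\mathrm{Var}\{(\ell+\psi)(Z)\}$ stay away from zero. If $\sqrt n(R-ER)\to0$ in probability, then $B_R=o_P(n^{-1/2})$. In that case both confidence limits for the variance in (i) are ratio consistent, and the margin in (ii) is $(1+o_P(1))z_{\alpha/2}\sigma_1/\sqrt n$.

**Proof:** (i) Let $\hat\mu^{\rm lin}$ be (2.1) with the loss replaced by its approximation. With $a_i=J^{-1}\sum_j1\{i\in S_j^c\}-n_2/n$,

$$
\hat\mu^{\rm lin}=\frac1n\sum_i(\ell+\psi)(Z_i)+\sum_ia_i\Big(\frac\ell{n_2}-\frac\psi{n_1}\Big)(Z_i).
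$$

We have $\sum_ia_i=0$ and $E\sum_ia_i^2=\Gamma\le n_2$. Hence

$$
V:=\mathrm{Var}(\hat\mu^{\rm lin})=\sigma_1^2/n+\Gamma\sigma_2^2,
$$

where $\sigma_1^2$ and $\sigma_2^2$ are the population variances.

Divide each test set into two halves. Then $\hat\mu_J-\hat\mu^{\rm lin}$ is an average of $2J$ variables, each distributed as $R$. The triangle inequality in $L^2$ gives

$$
\Big|\sqrt{\mathrm{Var}(\hat\mu_J)}-\sqrt V\Big|\le\sqrt{\mathrm{Var}(R)}. \tag{3.9}
$$

By Theorem 3.2, with probability at least $1-2\eta$, both $\sqrt{\mathrm{Var}(R)}$ and $|E_*R-ER|$ are at most $B_R$.

We next use Theorem 10 of Maurer and Pontil (2009). For $n$ independent copies of a variable in $[0,1]$, the sample standard deviation exceeds the population one by more than $t=\sqrt{2\log(1/\eta)/(n-1)}$ with probability at most $\eta$, and the same holds in the other direction. Our two variables have ranges of length at most $\omega$ and $\omega/n_2$. So, with probability at least $1-4\eta$,

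$$
\big|\sqrt{\hat V}-\sqrt V\big|\le\omega t\sqrt{1/n+1/n_2}\le e_n,\qquad |\hat\sigma_1-\sigma_1|/\sqrt n\le e_n .
$$

The events used here do not depend on the design. This proves (i).

(ii) Let $\Delta$ be the sample mean of $(\ell+\psi)(Z_i)$ minus its expectation. Then

$$
U-\theta=\Delta+(E_*R-ER).
$$

If $\sigma_1>2\omega/(\eta\sqrt n)$, the Berry–Esseen inequality, with constant one, gives

$$
\Pr\big(|\Delta|>z_{\alpha/2}\sigma_1/\sqrt n\big)\le\alpha+\frac{2\omega}{\sigma_1\sqrt n}\le\alpha+\eta .
$$

Otherwise, Chebyshev's inequality gives $|\Delta|\le2\omega/(n\eta^{3/2})$ with probability at least $1-\eta$. Combining either case with the events in part (i) proves (ii).

(iii) Here $c=O(1/n)$, so by (2.2) the variables $\sqrt n(R-ER)$ are uniformly sub-Gaussian. They tend to zero in probability. Hence $n\mathrm{Var}(R)\to0$, and $Ee^{\pm\lambda_l(R-ER)}\to1$ for each fixed $l$. By Jensen's inequality, $\sqrt n\,EW(\lambda_l)\to0$. Therefore

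$$
\limsup_n\sqrt n\,EB_R\le\frac{8\log(2^l/\eta)+4}{2^l\liminf_n\delta}.
$$

Letting $l\to\infty$ shows that $B_R=o_P(n^{-1/2})$. The remaining statements follow from (3.9), from $\sqrt{\hat V}-\sqrt V=O_P(1/n)$ and $\hat\sigma_1-\sigma_1=o_P(1)$, and from $V\ge\sigma_1^2/n$. ∎

**Example.** Take the sample mean of bounded real observations, and a bounded loss with two bounded derivatives in its first argument. With the Taylor choice of $\ell$ and $\psi$, we have $R-ER=O_P(1/n)$. Part (iii) therefore applies if $\sigma_1>0$ and a fixed fraction is held out.

The absolute error loss can behave differently. Let $Z$ equal $-1,0,1$ with probabilities $1/4,1/2,1/4$. For $|a|\le1$,

$$
|a-Z|=Z^2-aZ+|a|(1-Z^2).
$$

The error on a split is thus the test average of $Z^2$, plus $|\bar Z_S|/2$, plus a term of order $1/n$ in probability. Its limit after centering and scaling is not normal, and no choice of $\ell$ and $\psi$ makes the remainder negligible. The mixed second differences can be of order $1/n$. Parts (i) and (ii) still hold, with $\beta=2/n_1$ and $b=2$, and their margins are $O_P(n^{-1/2})$ by (2.2).

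### 3.4 The Case of an Arbitrary Algorithm

Without any assumption, an observation too rare to appear in the data may control $\theta$, as in Bahadur and Savage (1956). We now show that inference becomes possible once the target allows a few observations to be deleted.

We use the setting of Section 3.1. Let $F$ be any subsample statistic, such as a CV estimator computed on $S$, with any convention for very small sets. For identically distributed data, $EF(S)$ is then the generalization error averaged over the random training size. Define

$$
F_c(S)=\min_{A\subset S}\{F(A)+c|S\setminus A|\},\qquad F^{[D]}(S)=\min_{A\subset S,\ |S\setminus A|\le D}F(A).
$$

The first allows deletions at a price $c$ each, and the second allows $D$ free deletions. Envelopes over subsets are also used in differential privacy (Raskhodnikova and Smith, 2016). The use of subsample values as confidence limits goes back to Hartigan (1969).

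**Theorem 3.4** Let the observations be independent, and let $F$ be any subsample statistic.

(i) For fixed $c,\lambda>0$, with probability at least $1-\alpha$,

$$
EF_c(S)\le\frac1\lambda\log E_Se^{\lambda F(S)}+\frac uq\Big(\frac p\lambda+c\Big).
$$

(ii) Let $\varepsilon\in(0,1)$ and $w=(\alpha\varepsilon)^{4/q}$. Take integers $D\ge\log(1/w)$ and $J\ge2u/w$. Let $F_1,\dots,F_J$ be the values of $F$ on $J$ independently selected subsamples of the data. With probability at least $1-2\alpha$, $\max_jF_j$ is at least the $(1-\varepsilon)$-quantile of the unconditional distribution of $F^{[D]}(S)$. If $0\le F\le1$, then on this event

$$
EF^{[D]}(S)\le\max_jF_j+\varepsilon .
$$

Lower bounds follow by applying the theorem to $1-F$.

**Proof:** (i) We have $F_c\le F$ and $F_c(A\cup\{i\})\le F_c(A)+c$. Apply (1.1) to $F_c$.

(ii) Let $t$ be the quantile, so that $\Pr(F^{[D]}\ge t)\ge\varepsilon$ and $\Pr(F^{[D]}>t)\le\varepsilon$. Let $f(S)$ be the smallest number of deletions that brings $F$ below $t$, and let it be $D+1$ if $D$ deletions do not suffice. Then (3.3) holds with $x=1$, and $r=s=q/4$ satisfies (3.2).

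The function $f$ vanishes when $F<t$ and equals $D+1$ when $F^{[D]}\ge t$. Thus

$$
E_Se^{f(S)}\le1+e^{D+1}{\Pr}_S(F\ge t),\qquad M_r(f(S))\ge D+1+r^{-1}\log\varepsilon .
$$

By (3.5), with probability at least $1-\alpha$,

$$
{\Pr}_S(F\ge t)\ge w-e^{-D-1}\ge w/2 .
$$

On this event, the conditional probability that all $J$ values fall below $t$ is at most $e^{-Jw/2}\le\alpha$. Finally, $EF^{[D]}\le t+\varepsilon$ when $0\le F\le1$. ∎

For fixed $\alpha$ and $q$, the choice $\varepsilon=1/n$ needs $D=O(\log n)$ deletions and polynomially many subsamples.

**Remark 3.** Part (ii) also gives bounds on $EF$ itself under stability in probability. Let $\pi_c$ be the probability that some single deletion from $S$ lowers $F$ by more than $c$. If $F-F^{[D]}>cD$, then such a deletion exists for $S\setminus A$, for some $A\subset S$ with $|A|<D$. For a given $A$, this event has probability at most $(p/q)^{|A|}\pi_c$. Summing over $A$ gives, for $0\le F\le1$,

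$$
EF\le EF^{[D]}+cD+(1+np/q)^D\pi_c .
$$

If the effect of each deletion has exponential tails at scale $\beta$, and $D=O(\log n)$, a suitable $c$ makes the correction $O(\beta\log^3n+1/n)$.

## 4. The Role of the Number of Folds

Take as score the leave-one-out estimator on $n_1+1$ observations, and suppose that $n_2\ge2$. When this score does not vary, Theorem 3.2 leaves a margin of order $cun/n_2$. Inequality (2.2) gives a margin of order $c\sqrt{nu}$. The next theorem shows that the smaller of the two cannot be improved in general. It applies to every method, including those that use the raw data and full knowledge of the algorithm. The construction hides information by the polynomial scheme of Shamir (1979).

**Theorem 4.1** Let $n/2\le n_1<n$, $\beta>0$, $\alpha\le1/20$ and $u\le n/4$. There are an algorithm and a loss satisfying Assumption 2 with constants $\beta$ and $b=0$, and a distribution $P_0$ under which the loss is zero almost surely, with the following property. If a statistic $\hat\theta$ satisfies $\Pr(\theta\le\hat\theta)\ge1-\alpha$ under every $P$, then under $P_0$,

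$$
\Pr\Big(\hat\theta\ge10^{-3}\beta\min\{un/n_2,\ \sqrt{nu}\}\Big)\ge\frac15 .
$$

**Proof:** Put $\gamma=\max(n_2/n,\sqrt{u/n})\le1/2$, so that the minimum in the statement is $u/\gamma$. Let

$$
d=\lfloor u/(400\gamma^2)\rfloor\le n/400 .
$$

*The algorithm.* An observation is either blank or a pair $(v,y)$, with a node $v\in\{1,\dots,M\}$ and a value $y\in\mathbb R/\mathbb Z$. The integer $M$ will be taken large. Let $\mathcal H$ be the group of polynomials of degree less than $d$ with coefficients in $\mathbb R/\mathbb Z$. For $d=0$ it contains only zero.

Let $N(S)$ be the maximum, over $h\in\mathcal H$, of the number of distinct nodes $v$ such that $(v,h(v))$ is in the training set. Set

$$
L(S,z)=\beta\,(N(S)-d)_+ .
$$

This is the absolute error of the prediction $\beta(N(S)-d)_+$ for a response that is always zero. Replacing one training observation changes $N(S)$ by at most one, so Assumption 2 holds.

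*The distributions.* Under $Q_\pi$, an observation is non-blank with probability $\pi$, and its node and value are then independent and uniform. Under $Q_{\pi,h}$ the value is $h(v)$ instead. Put $\pi_0=d/n$. Put $\pi_1=(1+4\gamma)\pi_0$ if $d\ge1$, and $\pi_1=1/n$ if $d=0$. Let $P_0=Q_{\pi_0}$.

The values of the members of $\mathcal H$ at $d+1$ distinct nodes form a null subset of $(\mathbb R/\mathbb Z)^{d+1}$. Hence $N(S)\le d$ almost surely under $P_0$, and the loss is zero.

Under $Q_{\pi_1,h}$, $N(S)$ is the number of distinct nodes in the training set. The generalization error $\theta_1$ therefore does not depend on $h$. It satisfies $\theta_1\ge\beta(EN(S)-d)$, and $EN(S)\to n_1\pi_1$ as $M\to\infty$. If $d\ge1$, then

$$
n_1\pi_1-d\ge d\{(1-\gamma)(1+4\gamma)-1\}\ge\gamma d\ge\frac u{800\gamma}.
$$

If $d=0$, then $n_1\pi_1\ge1/2$ and $u/\gamma<200$. In both cases $\theta_1\ge10^{-3}\beta u/\gamma$ for large $M$.

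*The comparison.* Let $\mathcal E$ be the event that the data contain at most $d$ non-blank observations and that their nodes are distinct. The integer mean of a binomial distribution is a median, so $P_0^n(\mathcal E)\ge0.49$ for large $M$.

Draw $h$ uniformly from $\mathcal H$. Evaluation at $d$ or fewer distinct nodes is a surjective homomorphism of tori, because the Vandermonde matrix has full row rank. The values of $h$ at these nodes are therefore independent and uniform. It follows that the mixture of the laws $Q_{\pi_1,h}^n$ agrees with $Q_{\pi_1}^n$ on $\mathcal E$. For $G=\mathcal E\cap\{\hat\theta<\theta_1\}$, the validity of $\hat\theta$ gives $Q_{\pi_1}^n(G)\le\alpha$.

If $d\ge1$, then $\pi_1\le1/2$, and the Cauchy–Schwarz inequality gives

$$
P_0^n(G)^2\le\alpha\Big\{1+\frac{(\pi_1-\pi_0)^2}{\pi_1(1-\pi_1)}\Big\}^n\le\alpha e^{32\gamma^2d}\le\alpha^{0.92}.
$$

Thus $P_0^n(G)\le0.26$. If $d=0$, then $P_0^n(G)\le\alpha(1-1/n)^{-n}\le4\alpha\le0.2$. In either case,

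$$
P_0^n(\hat\theta\ge\theta_1)\ge0.49-0.26>1/5 .
$$

This completes the proof. ∎

At the training size of $k$-fold CV, $n/n_2=k$. For a fixed level, the unavoidable margin therefore has order $\beta\min(k,\sqrt n)$. Once $k$ reaches order $\sqrt n$, and in particular for leave-one-out, no method improves on the order of (2.2) for all stable algorithms, even where the estimator has zero variance.

## 5. Discussion and Conclusion

For identically distributed data and a uniformly stable algorithm, the scores on overlapping subsamples of one data set give finite-sample confidence bounds for the generalization error and for the variance of its CV estimator. The argument does not estimate the correlation between splits. It gives bounds rather than an unbiased estimator, so it is compatible with the theorem of Bengio and Grandvalet (2004).

The results also clarify what knowledge of the algorithm contributes. In Theorem 3.3, a good expansion of the loss makes the intervals short, while their validity depends only on stability. Markatou et al. (2005) favored a moderate number of folds over leave-one-out, because they found that the latter gains little in variance. Theorem 4.1 gives a further, worst-case reason: a substantial held-out fraction is what allows a valid interval to adapt to the observed variation.

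There are several limitations. The target is the generalization error at the training size used in the splits. Bounds for this exact target need a known stability constant, or a tail bound as in Remark 3. The constants in (3.7) are conservative, and we do not know whether the factor $\delta^{-1/2}$ and the iterated logarithm in Theorem 3.2(ii) are necessary. The sufficient numbers of subsamples in Remark 2 and Theorem 3.4(ii) can be very large, and we report no numerical experiments. Computing the exponential averages efficiently is the main obstacle to routine use.

## Appendix A.

**Proof of Lemma 3.1.** Let $H(h)$ be the left side of (3.1) minus the right side, with $h$ in place of $x$. Then $H(0)=0$ and

$$
H'(h)=pe^{rh}-pe^h(q+pe^h)^{-s-1}.
$$

Hence $H'(h)$ has the sign of

$$
K(h)=(1+s)\log(q+pe^h)-(1-r)h .
$$

The function $K$ is strictly convex, and $K(0)=0$.

Suppose that $H(x)\le0$. Then $K'(0)<0$, since otherwise $K>0$ on $(0,x]$ and $H(x)>0$. It follows that $K>0$ on $(-\infty,0)$, so $H\le0$ there. On $(0,\infty)$ the function $K$ is first negative and changes sign at most once. Therefore $H\le\max\{H(0),H(x)\}=0$ on $[0,x]$. This proves the first statement.

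For the second statement, $1-e^{-x}\ge x/(1+x)$ gives

$$
\log(q+pe^x)=x+\log\{1-q(1-e^{-x})\}\le x-\frac{qx}{1+x}=\frac{x(p+x)}{1+x}.
$$

Condition (3.2) is equivalent to $(1+s)(p+x)\le(1-r)(1+x)$, so it implies $K(x)\le0$. By convexity $K\le0$ on $[0,x]$, and hence $H(x)\le0$. ∎
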